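# RVMM: Sharp Exchange Rates between Malicious and Missing Agents in Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Vertical Federated Learning (VFL), $M$ agents hold different features of the same instances and a server holds the labels. The guarantees of the RVFR defense need features that are noiseless, exactly redundant and rarely poisoned. We drop these assumptions. We allow $t$ omniscient malicious agents, $b$ of which also rewrite their features in *every* training instance. Labels stay clean.

1. For any distribution and any model class of finite VC dimension, the server can match, up to sampling error, the best error of the class against an adversary that merely withholds $2t+b$ agents. For $b\ge1$, this is false with $2t+b-1$.
2. Over sub-Gaussian data with any given covariance proxy, the minimax error under inference-phase attacks equals an explicit convex program, up to a universal constant.
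3. For scalar labels and data with a bounded sub-Gaussian constant, the server can come within a constant factor of least squares with the worst *fixed* set of order $t^2\log(eM/t)$ agents absent. This order is optimal, even for Gaussian data, when it is at most $M^{1-c}$ for a fixed $c>0$.

The general procedures enumerate $M^{O(t)}$ sets of agents. If each agent has a constant share of private variance, the third guarantee holds in polynomial time, with $\log(eM)$ in place of $\log(eM/t)$.

## 1 Introduction

A malicious agent in VFL can poison its features during training, falsify them during inference, or withhold them. Defense is difficult because no other agent need hold a copy of its data.

RVFR (Anonymous) defends against these attacks by learning a feature subspace and decoding each instance onto it. Its analysis assumes that clean features lie exactly in an incoherent subspace of dimension $r$, that an $O(1/r)$ fraction of instances is poisoned, and that a range-space condition holds. The honest agents then determine the features of all the others. This excludes any agent with information of its own, which is the usual reason to run VFL.

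That paper asks how many malicious agents, poisoned instances and missing features can be tolerated. Without exact redundancy the answer depends on the data, so we look for exchange rates: *how many missing agents does one malicious agent cost, and what does poisoning add?* In noiseless coding theory, one error costs two erasures. We show that noise creates two further rates, and we determine both. Our framework is Robust VFL via Min-Max Masking (RVMM).

**Technical Contributions:**

- **The price of poisoning (Theorem 1).** A malicious agent costs two adversarially missing agents, and a third if it poisons training. This holds for any distribution and any VC class, however many instances are poisoned. With one unit less, poisoning can raise the error from almost $0$ to almost $1/2$.
- **The minimax error (Theorem 2).** For sub-Gaussian data we determine the minimax inference-phase error, up to a universal constant, for every covariance proxy and every partition of the features. Linear heads attain it. They can be learned from a number of instances linear in the dimension, with the same optimal price for poisoning.
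- **A square law (Theorem 3).** For sub-Gaussian data and scalar labels, robustness follows from the ordinary least-squares error with about $t^2\log M$ agents left out. No redundancy among the features is needed. Both the square and the logarithm are necessary.

## 2 Related Work

**Defenses in VFL.** RVFR builds on Outlier Pursuit (Xu et al., 2012). CoPur (Liu et al., 2022) develops its inference stage, again under a condition that makes the features recoverable. Zhao et al. (2026) report that current defenses are fragile when several agents attack.

**Errors and erasures.** Comparing predictions made without $2t$ sources is a known device. It appears in secure estimation with bounded noise (Mo & Sinopoli, 2015), Byzantine optimization (Liu et al., 2021) and double masking (Xiang et al., 2022). Tramèr (2022) proves a related factor of two. We claim no novelty for Lemma 1 or for the rate $2t$ under clean training. Tao et al. (2022) show that poisoning calls for a larger adversarial-training budget under norm-bounded perturbations. To our knowledge, the rate $2t+b$ and its optimality are new.

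**Sparse corruption of noisy features.** Delgosha et al. (2022) classify Gaussian mixtures under $\ell_0$ attacks by filtering and truncation, and prove asymptotic optimality for diagonal covariance. Our clipping procedure is in their spirit. Kong et al. (2024) recover noisy low-rank data from sparse corruptions. Collier et al. (2017) obtain the rate $t^2\log(1+M/t^2)$ for the sum of a sparse vector in white noise. Our Theorems 2 and 3(a) allow arbitrary covariance and fully poisoned training. Our convex program is related to polyhedral estimation (Juditsky & Nemirovski, 2020). We also use two standard tools, an energy-increment argument and the second-moment method (Ingster & Suslina, 2003).

## 3 Preliminaries

**Masked models.** An instance is $v=(h,y)\sim P$. Agent $i$ holds the block $h_i$ of $h=(h_1,\dots,h_M)\in\mathbb R^d$, and $y\in\mathbb R^p$ is the target. A *masked model* is a family $f=(f_S)_{S\subseteq[M]}$ of predictors, called heads, such that $f_S$ does not read the blocks in $S$.

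For $p=1$, a prediction $\hat y$ *errs* if $|\hat y-y|\ge1/2$. For integer-coded classes this is misclassification. The error under the missing-feature attack is
$$\mathrm{Miss}_q(f)=P\big[f_S(h)\text{ errs for some }|S|\le q\big].$$

**Linear heads.** Let $\mathcal F_S$ be the space of linear maps $\mathbb R^d\to\mathbb R^p$ that do not read $S$. For a positive semidefinite matrix $\Sigma$ and $(h,y)\sim N(0,\Sigma)$, define
$$W_q(\Sigma)=\min_{f_S\in\mathcal F_S}\ \mathbb E\max_{|S|\le q}\|y-f_S(h)\|_\infty,\tag{1}$$
$$E_s(\Sigma)=\max_{|S|\le s}\ \min_{f\in\mathcal F_S}\|y-f(h)\|_{L^2}\qquad(p=1).\tag{2}$$
Eq. 1 is a convex program in the coefficients of all the heads. In Eq. 1 the missing set depends on the instance, whereas in Eq. 2 it is fixed. The value $E_s$ is the same for all centered laws with covariance $\Sigma$.

**Sub-Gaussian data.** Let $\mathrm{SG}(\Sigma)$ be the set of laws with $\mathbb Ee^{\langle\theta,v\rangle}\le e^{\theta^T\Sigma\theta/2}$ for all $\theta$. Let $\mathrm{CX}(\Sigma)\subseteq\mathrm{SG}(\Sigma)$ be the set of laws under which every convex function has expectation at most its expectation under $N(0,\Sigma)$. For $K\ge1$, call $P$ *$K$-sub-Gaussian* if $P\in\mathrm{SG}(K^2\Sigma)$, where $\Sigma$ is its covariance. All these laws are centered.

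Below, $C$ and $C_0$ are universal constants. We use two published facts.

**Fact 1** (Talagrand's comparison; Vershynin, 2018, Section 8.6). If $P\in\mathrm{SG}(\Sigma)$ and $\Theta$ is finite, then
$$\mathbb E_P\max_{\theta\in\Theta}|\langle\theta,v\rangle|\le C_0\,\mathbb E_{N(0,\Sigma)}\max_{\theta\in\Theta}|\langle\theta,v\rangle|.$$

**Fact 2** (Vershynin, 2018, Sections 4.6–4.7). Let $P$ be $K$-sub-Gaussian with covariance $\Sigma$, let $0<\varepsilon\le1/2$, and let
$$n\ge CK^4\varepsilon^{-2}\big(d+p+\log(2/\delta)\big).\tag{3}$$
With probability at least $1-\delta$, the second-moment matrix $\hat\Sigma$ of $n$ independent samples satisfies $(1-\varepsilon)\Sigma\preceq\hat\Sigma\preceq(1+\varepsilon)\Sigma$.

## 4 Robust VFL via Min-Max Masking (RVMM)

### 4.1 Threat Model

Fix $t\ge1$ and $0\le b\le t$, both known to the server. A *$(b,t)$-attack* may be randomized. It sees all features, all labels and the trained model.

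**Training phase.** After seeing $n$ independent instances from $P$, the attacker chooses a set $B$ of at most $b$ agents. It rewrites their blocks arbitrarily in all instances. It cannot change the labels.

**Inference phase.** After seeing a fresh instance $(h,y)$, the attacker chooses $D\supseteq B$ with $|D|\le t$. It sends any $\tilde h$ that equals $h$ outside $D$.

The server fills withheld blocks with zeros. The model therefore covers the backdoor, adversarial, missing-feature and combined attacks considered by RVFR.

### 4.2 Training Procedures of RVMM

Procedures I–III discard a set $A$ of agents and return heads $g_S$, for $|S|\le2t$, that do not read $A\cup S$. They need not identify $B$. We write $\|\cdot\|_n$ for the empirical $L^2$ norm on the received data and $\tilde\Sigma$ for its second-moment matrix.

**Procedure I (any model class $\mathcal H$).** Choose $|A|\le b$ and $f\in\mathcal H$ to minimize the fraction of received instances on which $f_{A\cup S}$ errs for some $|S|\le2t$. Put $g_S=f_{A\cup S}$.

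**Procedure II (linear heads).** Choose $|A|\le b$ and $g_S\in\mathcal F_{A\cup S}$ to minimize
$$\mathbb E_{N(0,\tilde\Sigma)}\max_{|S|\le2t}\|y-g_S(h)\|_\infty.$$

**Procedure III (pruning, with parameter $s$).** Let $\tilde L(S)=\min_{f\in\mathcal F_S}\|y-f\|_n^2$ and $k=\lfloor(s-b)/(2t)\rfloor$. Start from $A_0=\emptyset$. For $j<k$, form $A_{j+1}$ by adding to $A_j$ the set of at most $2t$ agents that increases $\tilde L$ most. Let $A$ be the $A_j$ for which this increase is smallest. Let $g_S$ be a least-squares fit in $\mathcal F_{A\cup S}$.

**Procedure IV (clipping).** Put $\ell=\sqrt{\log(eM)}$. Over linear scores $a_i(h_i)$, solve the second-order cone program
$$\min\ \Big\|y-\sum_ia_i\Big\|_n+10Kt\ell\,\tau,\qquad\text{where }\tau=\max_i\|a_i\|_n.\tag{4}$$

### 4.3 Inference Procedures of RVMM

After Procedure IV, the server clips each $a_i(\tilde h_i)$ to $[-3K\ell\tau,3K\ell\tau]$ and returns the sum. After the other procedures it returns, coordinate by coordinate,
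$$F(\tilde h)=\min_{|T|\le t}\ \max_{|T'|\le t}\ g_{T\cup T'}(\tilde h).\tag{5}$$

**Lemma 1.** Under any $(b,t)$-attack,
$$\|F(\tilde h)-y\|_\infty\le\max_{S\supseteq B,\ |S|\le2t}\|g_S(h)-y\|_\infty.$$

*Proof.* Taking $T=D$ gives $F(\tilde h)\le\max_{T'}g_{D\cup T'}(h)$. Taking $T'=D$ gives $F(\tilde h)\ge\min_Tg_{T\cup D}(h)$. All these masks contain $B$. □

## 5 Theoretical Analysis of RVMM

In the upper bounds, the event of probability $1-\delta$ concerns the clean training sample. On that event the bound holds for all attacks at once. The lower bounds allow randomized defenses with unlimited computation.

**Theorem 1. (The price of poisoning)**

(a) Let $p=1$ and let $P$ be arbitrary. Let $\mathcal H$ be a suitably measurable class of masked models whose error sets $\{(S,h,y):f_S(h)\text{ errs}\}$ have VC dimension $V\ge1$. With probability at least $1-\delta$, the error probability of Procedure I under every $(b,t)$-attack is at most
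$$\inf_{f\in\mathcal H}\mathrm{Miss}_{2t+b}(f)+C\sqrt{\frac{Vt\log(2M)+V\log n+\log(2/\delta)}{n}}.$$

(b) For all $1\le b\le t$ and $0<\rho<1/2$, there are $M$, laws $P_1,\dots,P_N$ with binary labels, and masked models $f^1,\dots,f^N$ such that:

- $\mathrm{Miss}_{2t+b-1}(f^k)\le\rho$ under $P_k$, for every $k$;
- for every $n$, every learner errs with probability at least $1/2-\rho$ under some $P_k$ and some $(b,t)$-attack.

The proofs are in Appendices A.1 and A.2.

**Remark 1.** Part (a) allows nonlinear feature manifolds and deep networks, and $\mathcal H$ may include the agents' feature extractors. In part (b), a server with clean training data resists the same $t$ agents with error about $\rho$, by part (a) with $b=0$. The combined attack is thus strictly stronger than the inference-phase attack, even with unlimited data.

The next theorem compares RVMM with all possible defenses.

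**Theorem 2. (Minimax error)**

(a) For every $\Sigma$, every partition into agents and every $t$,
$$\inf_F\ \sup_{P\in\mathrm{CX}(\Sigma)}\ \sup_{(0,t)\text{-attacks}}\mathbb E\|F(\tilde h)-y\|_\infty=W_{2t}(\Sigma).$$
The infimum is over all predictors. With $\mathrm{SG}(\Sigma)$ in place of $\mathrm{CX}(\Sigma)$, the value lies between $W_{2t}(\Sigma)$ and $C_0W_{2t}(\Sigma)$. The lower bound holds even if the server knows $P$.

(b) Let $P$ be $K$-sub-Gaussian with unknown covariance $\Sigma$, and let Eq. 3 hold with $\varepsilon=1/2$. With probability at least $1-\delta$, under every $(b,t)$-attack, Procedure II satisfies
$$\mathbb E\|F(\tilde h)-y\|_\infty\le\sqrt3\,C_0K\,W_{2t+b}(\Sigma).$$

(c) For all $1\le b\le t$ and $\rho>0$, there are $M$ and finitely many Gaussian laws with $p=1$, $\operatorname{Var}y=1$ and $W_{2t+b-1}\le\rho$ that have the following property. For every $n$, every learner errs with probability at least $1/6$ under one of these laws and some $(b,t)$-attack.

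Parts (a) and (b) are proved in Appendix A.3, and part (c) in Appendix A.2. For the lower bound in (a), we turn a dual solution of Eq. 1 into a data distribution together with an attack on it.

**Remark 2.** Taking $y=h$ in (a) gives the minimax error of feature purification. In that case $W_{2t}=0$ exactly when no nonzero vector of the feature subspace is supported on at most $2t$ agents, a property implied by RVFR's range-space condition. Theorem 2(a) extends this criterion to every covariance.

**Remark 3.** The extra $b$ is caused by noise. Suppose $W_{2t}(\Sigma)=0$ in (b). On the event of Fact 2, the plain least-squares heads with $S\supseteq B$ are exact. Lemma 1 then gives zero error, however many instances were poisoned.

Both theorems use missing sets that adapt to the instance. A more familiar quantity is the regression error after a fixed group of agents leaves. For this benchmark the rate is quadratic.

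**Theorem 3. (Square law)** Let $p=1$. In (a) and (b), let $P$ be $K$-sub-Gaussian with unknown covariance $\Sigma$, let $3t\le s\le M$, and let Eq. 3 hold. Each of the two bounds holds with probability at least $1-\delta$, under every $(b,t)$-attack.

(a) Procedure III satisfies
$$\|F(\tilde h)-y\|_{L^2}\le\sqrt{\tfrac{1+\varepsilon}{1-\varepsilon}}\left(1+6K\sqrt{\frac{t^2\log(eM/t)}{s}}\right)E_s(\Sigma).$$

(b) Suppose every agent has a share $\nu>0$ of private variance: $\|a(h_i)-f(h)\|_{L^2}^2\ge\nu\|a(h_i)\|_{L^2}^2$ for all $i$, all linear $a$ and all $f\in\mathcal F_{\{i\}}$. Then the polynomial-time Procedure IV satisfies
$$\|F(\tilde h)-y\|_{L^2}\le\sqrt{\tfrac{1+\varepsilon}{1-\varepsilon}}\left(1+13K\sqrt{\frac{t^2\log(eM)}{\nu s}}\right)E_s(\Sigma).$$

(c) For all $t\le s\le M/4$, there is a Gaussian law with $\operatorname{Var}y=1$ and
$$E_s^2\le\frac{16s}{t^2\log(M/s)}$$
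on which every predictor errs with probability at least $1/13$ under some $(0,t)$-attack. The attack only adds a fixed vector, possibly zero, to the features of $t$ fixed agents.

The proofs are in Appendices A.4 and A.5. By (c), the factor in (a) cannot be improved by more than a constant when $K=1$ and $s\le\min\{M^{1-c},\,M/4,\,t^2\log(eM/t)\}$.

**Remark 4.** Take independent standard Gaussian $h_i$ and $y=M^{-1/2}\sum_ih_i$. No feature can be recovered from the others, so RVFR gives no guarantee. Here $E_s^2=s/M$, and Theorem 3 gives vanishing error for $t=o(\sqrt{M/\log M})$.

**Remark 5.** Theorem 3 needs a tail assumption. Let one random agent hold a random sign $y$ while the others hold $0$, so that $E_s^2\le s/M$. If the attacker makes another random agent report $-y$, the message is independent of $y$.

## 6 Conclusions

We found how many missing agents a malicious coalition costs. The answer is $2t+b$ when the missing set adapts to the instance. It is of order $t^2\log M$ when that set is fixed and the data are sub-Gaussian, in the range given after Theorem 3. We also determined the sub-Gaussian minimax error for every covariance proxy.

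Three limits remain. The lower bound in Theorem 2(a) uses a non-Gaussian member of the class, and we do not know whether $N(0,\Sigma)$ itself is nearly as hard. The other lower bounds are worst-case constructions with many agents and wide embeddings. Outside Theorem 3(b), our procedures enumerate $M^{O(t)}$ masks.

## References

Anonymous. RVFR: Robust vertical federated learning via feature subspace recovery. Manuscript under double-blind review.

O. Collier, L. Comminges, and A. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics*, 2017.

P. Delgosha, H. Hassani, and R. Pedarsani. Robust classification under $\ell_0$ attack for the Gaussian mixture model. *SIAM Journal on Mathematics of Data Science*, 2022.

Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

A. Juditsky and A. Nemirovski. On polyhedral estimation of signals via indirect observations. *Electronic Journal of Statistics*, 2020.

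W. Kong, M. Qiao, and R. Sen. A combinatorial approach to robust PCA. *ITCS*, 2024.

J. Liu, C. Xie, S. Koyejo, and B. Li. CoPur: Certifiably robust collaborative inference via feature purification. *NeurIPS*, 2022.

S. Liu, N. Gupta, and N. Vaidya. Approximate Byzantine fault-tolerance in distributed optimization. *PODC*, 2021.

Y. Mo and B. Sinopoli. Secure estimation in the presence of integrity attacks. *IEEE Transactions on Automatic Control*, 2015.

L. Tao, L. Feng, H. Wei, J. Yi, S.-J. Huang, and S. Chen. Can adversarial training be manipulated by non-robust features? *NeurIPS*, 2022.

F. Tramèr. Detecting adversarial examples is (nearly) as hard as classifying them. *ICML*, 2022.

V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

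C. Xiang, S. Mahloujifar, and P. Mittal. PatchCleanser: Certifiably robust defense against adversarial patches for any image classifier. *USENIX Security*, 2022.

H. Xu, C. Caramanis, and S. Sanghavi. Robust PCA via outlier pursuit. *IEEE Transactions on Information Theory*, 2012.

Z. Zhao, J. Lu, J. Shan, J. Zhang, S. Yang, and K.-H. Chow. Understanding backdoor vulnerabilities in vertical federated learning: The gap between research and practice. arXiv:2608.12962, 2026.

## A Appendix

We use one observation throughout. A function of $(h,y)$ that does not read $B$ takes the same values on the clean and the received training data.

### A.1 Proof of Theorem 1(a)

For $|A|,|B'|\le b$, let $\mathcal E(A,B',f)$ be the event that $f_{A\cup S}$ errs for some $S\supseteq B'$ with $|S|\le2t$.

There are at most $J=(M+1)^{3t}$ sets of at most $3t$ agents. By Sauer's lemma, these events induce at most $\Pi=J^2(2nJ+1)^V$ patterns on any $2n$ instances. By the inequality of Vapnik & Chervonenkis (1971), with probability at least $1-\delta$, all their clean empirical frequencies $\hat P$ are within
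$$\Delta=C\sqrt{(\log\Pi+\log(2/\delta))/n}$$
of their probabilities.

Let $(A,f)$ be the output, let $f^*\in\mathcal H$, and let $\tilde P$ denote frequency in the received data. By Lemma 1, the server errs only on $\mathcal E(A,B,f)$. Neither this event nor $\mathcal E(B,\emptyset,f^*)$ reads $B$. Hence
$$\hat P\mathcal E(A,B,f)=\tilde P\mathcal E(A,B,f)\le\tilde P\mathcal E(A,\emptyset,f)\le\tilde P\mathcal E(B,\emptyset,f^*)=\hat P\mathcal E(B,\emptyset,f^*).$$
The second inequality is the optimality of $(A,f)$. Therefore $P\mathcal E(A,B,f)\le\mathrm{Miss}_{2t+b}(f^*)+2\Delta$. □

### A.2 Proofs of Theorems 1(b) and 2(c)

**The common construction.** Let $N\ge3$. Split $M=Nt$ agents into groups $G_1,\dots,G_N$ of size $t$, and fix $B_k\subseteq G_k$ of size $b$. A *state* $\omega$ consists of $y$, variables $\eta_1,\dots,\eta_N$, and a variable $\xi_{kl}$ for each unordered pair $k\ne l$. These lie in $\mathbb Z_2$ for Theorem 1(b) and in $\mathbb R$ for Theorem 2(c). Define
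$$u_j=y+\eta_j+\sum_{\{k,l\}\not\ni j}\xi_{kl}.$$
Every agent holds all the $u_j$. Every agent of $G_k\cup G_l$ holds $\xi_{kl}$. Each agent also has one extra coordinate. Under $P_k$, it equals $y$ for agents in $B_k$ and $0$ for all others. The state has the same law under every $P_k$.

Define $f^k_S$ for $|S|\le2t+b-1$ as follows, and set it to zero for larger $S$.

- If $B_k\not\subseteq S$, it reads $y$ from an agent of $B_k\setminus S$.
- Otherwise $S$ has at most $2t-1$ agents outside $B_k$. So it contains no $G_l\cup G_m$ with $\{l,m\}\not\ni k$, and the head can compute $u_k-\sum_{\{l,m\}\not\ni k}\xi_{lm}=y+\eta_k$.

Under $P_k$, each of these heads thus outputs $y$ or $y+\eta_k$.

During training, $B_k$ replaces its extra coordinates by $0$. The received data then have the same law for all $k$. The learner's output $F$ is therefore independent of $k$ and of the test state. The extra coordinates are also set to $0$ at inference.

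Let $\Delta_{kl}$ be the change of state that adds $1$ to $y$ and subtracts $1$ from each of $\xi_{kl},\eta_k,\eta_l$. It leaves every $u_j$ unchanged. Let $O(k,l,\omega)$ be the message in which $G_k$ reports according to $\omega+\Delta_{kl}$ and all other agents report according to $\omega$. Agents outside $G_k\cup G_l$ report the same values in both states. So this message arises in two ways:

- the state is $\omega$, and $G_k$ lies;
- the state is $\omega+\Delta_{kl}$, and $G_l$ lies.

**Theorem 1(b).** Let all state variables be independent. Take $y$ and the $\xi_{kl}$ uniform, and $\eta_j\sim\mathrm{Bernoulli}(\rho)$. Then $\mathrm{Miss}_{2t+b-1}(f^k)\le\rho$. Choose $N$ with $(1-\rho)^{N-1}\le\rho$.

Draw $k$ uniformly and use $P_k$. If $\eta_k=0$ and $\eta\ne0$, the group $G_k$ draws $l$ uniformly from the support of $\eta$ and produces $O(k,l,\omega)$.

On such triples, $(k,l,\omega)\mapsto(l,k,\omega+\Delta_{kl})$ is an involution. It preserves the number of ones in $\eta$, and hence the probability of the triple. It also preserves the message and flips $y$. So the learner's error probability, averaged over $k$, is at least
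$$\tfrac12\Pr[\eta_k=0,\ \eta\ne0]\ge\tfrac12(1-\rho)^2\ge\tfrac12-\rho.\qquad\square$$

**Theorem 2(c).** Take independent $y,\xi_{kl}\sim N(0,1)$ and $\eta_j\sim N(0,\rho^2)$. The heads $f^k_S$ are linear, so $W_{2t+b-1}\le\mathbb E|\eta_k|\le\rho$.

Let $\Lambda(x)=e^{(x-1/2)/\rho^2}$, the density of $N(1,\rho^2)$ with respect to $N(0,\rho^2)$. Choose $N\ge1+100e^{1/\rho^2}$ and consider two experiments.

1. Draw $k$ uniformly and use $P_k$, with state $\omega$. The group $G_k$ draws $l\ne k$ with probability proportional to $\Lambda(\eta_l)$ and produces $O(k,l,\omega)$. The target is $y(\omega)$.
2. Draw $l$ uniformly and use $P_l$, with state $\omega'$. The group $G_l$ draws $k\ne l$ with probability proportional to $\Lambda(-\eta'_k)$. It produces $O(k,l,\omega)$ for $\omega=\omega'-\Delta_{kl}$. The target is $y(\omega)+1$.

Let $Q_1$ be the law of $(k,l,\omega)$ in which $(k,l)$ is a uniform ordered pair of distinct indices and the mean of $\eta_l$ is shifted to $1$. The density of $Q_1$ with respect to experiment 1 is
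$$Z=\frac1{N-1}\sum_{j\ne k}\Lambda(\eta_j).$$
Their total variation distance is therefore
$$\tfrac12\mathbb E|Z-1|\le\tfrac12\sqrt{e^{1/\rho^2}/(N-1)}\le0.05.$$

Likewise, experiment 2 is within $0.05$ of the law $Q_2$ in which $(k,l)$ is uniform and $\eta'_k$ has mean $-1$. Under $Q_2$, the coordinates $\eta_l,y,\xi_{kl}$ of $\omega$ have means $1,-1,1$, and the rest are centered. So $Q_1$ and $Q_2$ differ by unit shifts of two standard Gaussian coordinates. Their distance is $2\Phi(1/\sqrt2)-1<0.53$.

The two experiments thus give laws of $(k,l,\omega)$ at distance less than $0.63$. No prediction is at distance less than $1/2$ from both $y(\omega)$ and $y(\omega)+1$. So the two error probabilities sum to more than $0.37$, and one of them exceeds $1/6$. Fixing the best index of the lying group completes the proof. □

### A.3 Proofs of Theorems 2(a) and 2(b)

**Upper bound in (a).** Use optimal heads for Eq. 1 in Eq. 5. By Lemma 1, the error is at most $\max_{|S|\le2t}\|y-f_S(h)\|_\infty$. This is a maximum of finitely many absolute values of linear forms in $v$, and so is convex. Its expectation is at most $W_{2t}$ on $\mathrm{CX}(\Sigma)$. By Fact 1, it is at most $C_0W_{2t}$ on $\mathrm{SG}(\Sigma)$.

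**Lower bound in (a).** Let $v=(h,y)\sim N(0,\Sigma)$. Let $I$ be the set of pairs $\iota=(S,c)$ with $|S|\le2t$ and $c\in[p]$.

In the normed space $L^1(\ell_\infty^I)$, the value $W_{2t}$ is the distance from $(y_c)_{(S,c)}$ to the finite-dimensional subspace of vectors $(f_S(h)_c)_{(S,c)}$. In particular, the minimum in Eq. 1 is attained. The dual space is $L^\infty(\ell_1^I)$. By Hahn–Banach, there are functions $\lambda_\iota(v)$ with
$$\sum_\iota|\lambda_\iota|\le1,\qquad\mathbb E[\lambda_{S,c}\,h_i]=0\ \text{ for }i\notin S,\qquad\sum_{S,c}\mathbb E[\lambda_{S,c}\,y_c]=W_{2t}.\tag{6}$$

Put $\pi_\iota=\mathbb E|\lambda_\iota|$. When $\pi_\iota>0$, put $z_\iota=\mathbb E[\lambda_\iota v]/\pi_\iota$. Define the law $P^*$ as follows. With probability $\pi_\iota$, output $\zeta z_\iota$, where $\zeta$ is an independent uniform sign. With the remaining probability, output $0$.

*The law $P^*$ belongs to $\mathrm{CX}(\Sigma)$.* Both laws are symmetric, so it suffices to test even convex functions $\phi$. Jensen's inequality gives $\pi_\iota\phi(z_\iota)\le\mathbb E[|\lambda_\iota|\phi(v)]$. Since $\phi(0)\le\phi(v)$, we also have
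$$\Big(1-\sum_\iota\pi_\iota\Big)\phi(0)\le\mathbb E\Big[\Big(1-\sum_\iota|\lambda_\iota|\Big)\phi(v)\Big].$$
Summing these inequalities gives $\mathbb E_{P^*}\phi\le\mathbb E\phi(v)$.

*The attack.* The attacker can sample $(\iota,\zeta)$ from its conditional law given the instance, so we may assume it knows this pair. By Eq. 6, the feature part of $z_{S,c}$ is supported on $S$. Split $S$ into disjoint sets $T,T'$ of size at most $t$. The attacker sends the features of $z_\iota$ on $T$, those of $-z_\iota$ on $T'$, and zero elsewhere.

For either sign, this changes at most $t$ blocks, and the message does not depend on $\zeta$. Write $z^y_\iota$ for the target part of $z_\iota$. By the triangle inequality and Eq. 6, every predictor has expected error at least
$$\sum_\iota\pi_\iota\|z_\iota^y\|_\infty\ge\sum_{S,c}\mathbb E[\lambda_{S,c}\,y_c]=W_{2t}.\qquad\square$$

The same attack works after adding an independent $N(0,\Sigma-\operatorname{Cov}P^*)$ vector to the instance. So the lower bound also holds for a $\sqrt2$-sub-Gaussian law whose covariance is exactly $\Sigma$.

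**Part (b).** For linear heads $g$, define
$$\Psi_\Gamma(g,B')=\mathbb E_{N(0,\Gamma)}\max_{S\supseteq B',\ |S|\le2t}\|y-g_S(h)\|_\infty.$$
By Jensen's inequality, $\Gamma\preceq\alpha\Gamma'$ implies $\Psi_\Gamma\le\sqrt\alpha\,\Psi_{\Gamma'}$.

Work on the event of Fact 2, and let $g$ be the output. By Lemma 1 and Fact 1, the expected error is at most
$$C_0K\,\Psi_\Sigma(g,B)\le\sqrt2\,C_0K\,\Psi_{\hat\Sigma}(g,B).$$
Let $f^*$ attain $W_{2t+b}(\Sigma)$ and put $g^*_S=f^*_{B\cup S}$. These heads are feasible in Procedure II with $A=B$. The matrices $\hat\Sigma$ and $\tilde\Sigma$ agree outside the rows and columns of $B$. Hence
$$\Psi_{\hat\Sigma}(g,B)=\Psi_{\tilde\Sigma}(g,B)\le\Psi_{\tilde\Sigma}(g,\emptyset)\le\Psi_{\tilde\Sigma}(g^*,\emptyset)=\Psi_{\hat\Sigma}(g^*,\emptyset)\le\sqrt{3/2}\,W_{2t+b}(\Sigma).\qquad\square$$

### A.4 Proofs of Theorems 3(a) and 3(b)

Work on the event of Fact 2. Every linear form $X$ in $(h,y)$ that does not read $B$ then satisfies
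$$(1-\varepsilon)\|X\|_{L^2}^2\le\|X\|_n^2\le(1+\varepsilon)\|X\|_{L^2}^2.\tag{7}$$
Moreover, if $K\|X\|_{L^2}\le\sigma$, then $\Pr[|X|>x]\le2e^{-x^2/(2\sigma^2)}$.

**Part (a).** We have $k\ge1$ and $s<2t(k+1)+b\le5tk$. Since $|A_k\cup B|\le s$, Eq. 7 gives
$$U:=\tilde L(A_k\cup B)\le(1+\varepsilon)E_s^2.$$
The function $\tilde L$ is nonnegative and nondecreasing, so the $k$ increments sum to at most $U$. By the choice of $A$, we get $\tilde L(A\cup S)-\tilde L(A)\le U/k$ for every $|S|\le2t$.

Let $S\supseteq B$ with $|S|\le2t$. Then $\mathcal F_{A\cup S}\subseteq\mathcal F_{A\cup B}$, and Pythagoras' theorem gives
$$\|g_S-g_B\|_n^2=\tilde L(A\cup S)-\tilde L(A\cup B)\le U/k.$$
Also $\|y-g_B\|_n^2=\tilde L(A\cup B)\le U$. None of these functions reads $B$. So $\|y-g_B\|_{L^2}^2\le U/(1-\varepsilon)$, and each $g_S-g_B$ obeys the tail bound with $\sigma^2=K^2U/((1-\varepsilon)k)$.

There are at most $J=(eM/(2t))^{2t}$ such sets $S$, and $\log(2eJ)\le3t\log(eM/t)$. Integrating the union bound gives
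$$\mathbb E\max_S|g_S-g_B|^2\le2\sigma^2\log(2eJ)\le\frac{30K^2t^2\log(eM/t)}{s}\cdot\frac U{1-\varepsilon}.$$
By Lemma 1, $|F(\tilde h)-y|\le|y-g_B(h)|+\max_S|g_S(h)-g_B(h)|$. Taking $L^2$ norms proves the claim. □

**Part (b).** We first bound the value of Eq. 4, and then bound the error by that value.

Let $L(S)$ be the population least-squares loss over $\mathcal F_S$, with minimizer $f_S$. Start from $B$ and, for $s-b$ steps, add the agent that increases $L$ most. The final loss is at most $E_s^2$. So some set $A\supseteq B$ along the way satisfies
$$L(A)\le E_s^2,\qquad L(A\cup\{i\})-L(A)\le\frac{E_s^2}{s-b}\quad\text{for all }i.$$
Write $f_A=\sum_ia_i^*(h_i)$. The private-variance assumption and Pythagoras' theorem give
$$\nu\|a_i^*\|_{L^2}^2\le\|f_A-f_{A\cup\{i\}}\|_{L^2}^2\le\frac{E_s^2}{s-b}.$$
These scores vanish on $B$, and $s-b\ge2s/3$. By Eq. 7, the value of Eq. 4 is at most
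$$\sqrt{1+\varepsilon}\,\Big(1+\frac{13Kt\ell}{\sqrt{\nu s}}\Big)E_s.\tag{8}$$

Now let $(a_i)$ be the solution of Eq. 4. Put $R=\|y-\sum_ia_i\|_n$, $\theta=3K\ell\tau$ and $\sigma=\sqrt2K\tau$. The error at inference has three parts.

- *Honest fit.* By Eq. 7 and the triangle inequality, $\|y-\sum_{i\notin B}a_i\|_{L^2}\le(R+b\tau)/\sqrt{1-\varepsilon}$.
- *Clipping clean scores.* For $i\notin B$, Eq. 7 gives $K\|a_i\|_{L^2}\le\sigma$. Hence
$$\mathbb E(|a_i|-\theta)_+^2\le\int_0^\infty4x\,e^{-(\theta^2+x^2)/(2\sigma^2)}dx\le4\sigma^2/M^2.$$
Together these terms contribute at most $2\sigma$ in $L^2$. If $\tau=0$, they vanish.
- *Malicious scores.* Each agent of $D$ moves the prediction by at most $2\theta$ from the sum of the clipped clean scores outside $B$.

The total is at most
$$\frac{R+b\tau}{\sqrt{1-\varepsilon}}+2\sigma+2t\theta\le\frac{R+10Kt\ell\tau}{\sqrt{1-\varepsilon}}.$$
The numerator is the value of Eq. 4, so Eq. 8 completes the proof. □

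### A.5 Proof of Theorem 3(c)

**A family of coalitions.** Let $N=\lfloor(M/s)^{t/2}\rfloor\ge2$. Then $\log N\ge\frac t4\log(M/s)$. Draw $T_1,\dots,T_N$ independently and uniformly among the $t$-subsets of $[M]$, and put $\kappa=\lceil4s/t\rceil$. The probability that some $s$-set contains $T_j$ for $\kappa$ different indices $j$ is at most
$$\binom MsN^\kappa(s/M)^{t\kappa}\le(eM/s)^s(s/M)^{2s}<1.$$
So we can fix a family in which every set of at most $s$ agents contains $T_j$ for fewer than $4s/t$ indices.

**The law.** Put $a=\sqrt{\log N}$, and let $y,\xi_1,\dots,\xi_N$ be independent standard Gaussians. Each agent of $T_j$ holds $\xi_j$. Every agent holds
$$u=y-a^{-1}\sum_j\xi_j.$$
If $S$ is missing, with $|S|\le s$, the predictor $u+a^{-1}\sum_{j:T_j\not\subseteq S}\xi_j$ is available. Its mean squared error is at most
$$\frac{4s}{ta^2}\le\frac{16s}{t^2\log(M/s)}.$$

**The attack.** In attack $j$, the agents of $T_j$ add $a$ to their copies of $\xi_j$. The result is exactly the clean message of the state $(y+1,\xi+ae_j)$.

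Let $Q$ be the law of this apparent state for uniform $j$. Let $\gamma$ be the standard Gaussian law and $\Lambda=dQ/d\gamma$. For independent uniform indices $j,j'$,
$$\mathbb E_Q\Lambda=\mathbb E\,e^{1+a^2\mathbb 1\{j=j'\}}\le2e.$$
By Jensen's inequality,
$$\int\min(dQ,d\gamma)\ge\mathbb E_Q\frac1{1+\Lambda}\ge\frac1{1+2e}>\frac2{13}.$$

Without an attack, the target equals its apparent value. Under attack, it is smaller by $1$. Every prediction errs in at least one of these two cases, so the two error probabilities sum to more than $2/13$. Hence the predictor errs with probability at least $1/13$, either on clean data or under one of the fixed attacks $j$. □
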